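# The Step Complexity of Progressive State Space Disaggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive disaggregation solves a discounted Markov Decision Process by alternating two operations. It solves the Bellman equation averaged over the regions of a partition, and it splits each region along the Bellman backup of that solution. The known bound on the number of such steps is linear in the number $N$ of states. We determine how many steps are needed in the worst case to reach sup-norm error $\delta$. With $H=1/(1-\gamma)$, the answer is $\Theta(H\log N\log(1/\delta))$ for policy evaluation and $\Theta(H^3\log N\log(1/\delta))$ for control. This holds for $\gamma\ge\gamma_0>1/2$, once $\delta$ is polynomially small in $H$ and $N$ is polynomially large in $H\log(1/\delta)$. The discount factor $1/2$ is a sharp threshold: below it, the error decays at rate $2\gamma$ whatever the size of the model, and this rate is exact. The upper bounds need no structural assumption and tolerate inexact solves and splits. They rely on the convexity of the Bellman operator. In zero-sum games, the same process can keep a constant error for $\Omega(N)$ steps.

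## Introduction

State aggregation replaces the value function of a Markov Decision Process (MDP) by a function that is constant on a few regions. Forghieri et al. (2024) proposed to discover these regions while solving the problem. Their Progressive Disaggregation Value Iteration (PDVI) starts from one region. It repeatedly solves the projected Bellman equation and slices the regions along one full backup. Regions are never merged, so the algorithm stops after about $N=|\mathcal S|$ steps at most. Their complexity analysis uses this count.

This counting argument gives no rate of convergence, and the contraction argument for Value Iteration does not supply one. In PDVI the full backup only serves to choose the next partition. The next value function solves a new averaged equation, and it can be worse than the previous one. We therefore ask: *how fast does the error decrease with the number of disaggregation steps?*

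The table gives the answer for exact solves and splits. The ranges of the parameters are stated with each result.

| Problem | Worst-case behavior | Reference |
|---|---|---|
| Evaluation or control, $\gamma<1/2$ | rate exactly $2\gamma$ | Theorem 1, Corollary 2 |
| Policy evaluation, $\gamma>1/2$ | $\Theta(H\log N\log(1/\delta))$ steps | Theorem 2 |
| Control, $\gamma>1/2$ | $\Theta(H^3\log N\log(1/\delta))$ steps | Theorem 2 |
| Zero-sum games, $\gamma\ge0.9$ | $\Theta(N)$ steps | Proposition 8 |

For MDPs, the dependence on the number of states thus drops from linear to logarithmic. On the other hand, Value Iteration needs only $O(H\log(H/\delta))$ backups. Solving the averaged problem exactly between two backups can therefore multiply the number of backups by $H^2\log N$, and this is the worst that can happen.

We first prove the upper bounds and derive a version of PDVI that stops after logarithmically many steps. We then show how to build an MDP on which the iterates follow a prescribed trajectory. Finally, we use this tool to prove the matching lower bounds.

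**Related Works** The closest work is that of Forghieri et al. (2024), whose Propositions 7 and 8 contain the linear bound. Grouping states by their Bellman residual goes back to Bertsekas and Castañon (1989), and Chen et al. (2021) group them by their current value. Both methods rebuild their groups and interleave ordinary Value Iteration updates. For a fixed partition, Tsitsiklis and Van Roy (1996) bound the error by the variation of $V^*$ within regions. Computable error bounds guide the adaptive schemes of Abate, Češka, and Kwiatkowska (2016) and of Guan, Maity, and Tsiotras (2026). Tagorti et al. (2013) show that refining an abstraction can make it worse. Parr et al. (2007) prove that adding the Bellman error as a feature improves a weighted $\ell_2$ bound for policy evaluation. Groote, Martens, and de Vink (2022) give lower bounds for partition refinement when the goal is bisimulation. We know of no earlier sup-norm rate for progressive disaggregation.

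Our logarithmic factor comes from charging errors to the shrinking of a set. This idea is classical in partition refinement (Hopcroft 1971) and in the mistake bound of the halving algorithm (Littlestone 1988). Our lower bounds use geometrically weighted groups of states, as an adversary of the halving algorithm would.

## Problem Setup

**Markov Decision Processes** We consider a finite MDP with $N\ge2$ states, transitions $P$, rewards $R(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The optimal value $V^*$ is the fixed point of

$$\mathcal TV(s)=\max_{a\in\mathcal A}\Big(R(s,a)+\gamma\sum_{s'}P(s,a,s')V(s')\Big).$$

Norms are sup-norms, and inequalities between functions are pointwise. The operator $\mathcal T$ is monotone and satisfies $\mathcal T(V+c)=\mathcal TV+\gamma c$ for constants $c$, so it is a $\gamma$-contraction. Each of its coordinates is convex. Policy evaluation is the case of a single action, where $\mathcal T$ is affine.

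**Progressive Disaggregation** Given a partition of $\mathcal S$, the projection $\Pi$ replaces a function by its uniform average on each region. We write $\operatorname{Span}_C V=\max_CV-\min_CV$.

PDVI with precision $\epsilon$ starts from one region and $V=0$. Each pass cuts every region $C$ with $\operatorname{Span}_C\mathcal TV>\epsilon$ according to the values of $\mathcal TV$, using intervals of width $\epsilon$ that start at $\min_C\mathcal TV$. It then iterates $\Pi\mathcal T$ until $\|V-\Pi\mathcal TV\|\le\epsilon$. The algorithm stops when

$$\|V-\Pi\mathcal TV\|+\max_C\operatorname{Span}_C\mathcal TV\le2\epsilon. \tag{1}$$

This test guarantees $\|V-V^*\|\le2H\epsilon$ (Forghieri et al. 2024, Theorem 1). Our upper bounds use only the following features of the process.

**Definition 1** (Run). *Let $\eta\ge0$. An $\eta$-run is a sequence $(\mathcal P_t,V_t)_{t\ge0}$ of partitions and functions such that $\mathcal P_{t+1}$ refines $\mathcal P_t$, $V_t$ is constant on the regions of $\mathcal P_t$, and*

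$$\|V_t-\Pi_t\mathcal TV_t\|\le\eta,\qquad \operatorname{Span}_C\mathcal TV_t\le\eta\quad\text{for all }C\in\mathcal P_{t+1}.$$

*Here $\Pi_t$ is the projection for $\mathcal P_t$. The exact run is the $0$-run in which $\mathcal P_0=\{\mathcal S\}$ and $\mathcal P_{t+1}$ splits each region of $\mathcal P_t$ into the level sets of $\mathcal TV_t$.*

If we ignore the stopping test, the outputs of the successive passes of PDVI form an $\epsilon$-run. On a given MDP, the exact run is what one obtains with exact inner solves and any sufficiently small slice width. It reaches $V^*$ within $N-1$ steps, because a step that splits nothing has $\mathcal TV_t=V_t$.

## Convergence Rate of the Disaggregation Process

Fix an $\eta$-run. It is convenient to treat the ground problem as a last step of the run. We set $\Pi_\infty=I$ and $V_\infty=V^*$, and we write $\mathcal T_l=\Pi_l\mathcal T$ for $l\le\infty$. These operators inherit the properties of $\mathcal T$ listed above. The error need not decrease along the run, so we follow the nonincreasing quantity

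$$D_t=\sup\{\|V_j-V_l\|:\ t\le j,l\le\infty\}\ \ge\ \|V_t-V^*\|.$$

Our first observation is that later projected operators nearly agree with $\mathcal T$ on all earlier iterates.

**Proposition 1.** *For $t\le j<l\le\infty$,*

$$\|\mathcal T_lV_j-\mathcal TV_j\|\le\eta\qquad\text{and}\qquad\|V_l-\mathcal TV_j\|\le\gamma D_t+2\eta. \tag{2}$$

*Moreover, for every $l\le\infty$, function $U$ and constant $c$,*

$$\mathcal T_lU\le U+c\ \Longrightarrow\ V_l\le U+H(c+\eta), \tag{3}$$

*and likewise $\mathcal T_lU\ge U-c$ implies $V_l\ge U-H(c+\eta)$.*

*Proof.* The projection $\Pi_l$ averages over sets on which $\mathcal TV_j$ has span at most $\eta$. This gives the first inequality. The second follows from it, since $\|V_l-\mathcal T_lV_l\|\le\eta$ and $\|\mathcal T_lV_l-\mathcal T_lV_j\|\le\gamma D_t$.

For (3), let $M=\max(V_l-U)$. Then $V_l\le\mathcal T_l(U+M)+\eta\le U+c+\gamma M+\eta$, so $M\le H(c+\eta)$. The lower bound is symmetric. □

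Next, a state can have a large Bellman residual only when its region is about to shrink. This cannot happen often.

**Proposition 2.** *For every state $s$, $t\ge0$ and $n\ge1$,*

$$\frac1n\sum_{j=t}^{t+n-1}|\mathcal TV_j(s)-V_j(s)|\le2\eta+\frac{4D_t\ln N}{n}.$$

*Proof.* Let $j\ge t$ and let $C_j\in\mathcal P_j$ be the region containing $s$. We have $\|\mathcal TV_j-V_j\|\le2\|V_j-V^*\|$, and $V_j$ is constant on $C_j$. Hence

$$\operatorname{Span}_{C_j}\mathcal TV_j\le4\|V_j-V^*\|\le4D_t. \tag{4}$$

The averages of $\mathcal TV_j$ over $C_j$ and over its subset $C_{j+1}$ therefore differ by at most

$$4D_t\Big(1-\frac{|C_{j+1}|}{|C_j|}\Big)\le4D_t\ln\frac{|C_j|}{|C_{j+1}|}.$$

The first average is within $\eta$ of $V_j(s)$, and the second is within $\eta$ of $\mathcal TV_j(s)$. When we sum over $j$, the logarithms telescope to at most $\ln N$. □

The bad steps differ from state to state, so Proposition 2 does not directly provide a good iterate. We will instead compare all later iterates with the average over a window.

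**Theorem 1** (Error Along a Run). *Every $\eta$-run satisfies the following bounds for all $t\ge0$.*

1. *For every MDP, with $n=\lceil16H^2\ln N\rceil$,*
$$\|V_t-V^*\|\le H\Big(1-\frac1{2H}\Big)^{\lfloor t/n\rfloor}+16H^2\eta.$$
2. *For policy evaluation, with $n=\lceil16H\ln N\rceil$,*
$$\|V_t-V^*\|\le H\,2^{-\lfloor t/n\rfloor}+16H\eta.$$
3. *For every MDP with $\gamma<1/2$,*
$$\|V_t-V^*\|\le H(2\gamma)^t+\frac{4\eta}{1-2\gamma}.$$

*Proof.* Proposition 1, applied with the constant functions $U=H$ and $U=0$, gives $-H\eta\le V_l\le H+H\eta$ for all $l$. Thus $D_0\le H+2H\eta$.

Fix $t$ and $n$, and set

$$\bar V=\frac1n\sum_{j=t}^{t+n-1}V_j,\qquad \bar Y=\frac1n\sum_{j=t}^{t+n-1}\mathcal TV_j,\qquad \zeta=2\eta+\frac{4D_t\ln N}{n}.$$

Proposition 2 gives $\|\bar Y-\bar V\|\le\zeta$. Let $t+n\le l\le\infty$. By convexity and (2),

$$\mathcal T_l\bar V\le\frac1n\sum_{j=t}^{t+n-1}\mathcal T_lV_j\le\bar Y+\eta\le\bar V+\zeta+\eta.$$

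Then (3) yields

$$V_l\le\bar V+H(\zeta+2\eta). \tag{5}$$

*Item 1.* Averaging the second inequality of (2) over the window gives

$$V_l\ge\bar Y-\gamma D_t-2\eta\ge\bar V-\gamma D_t-(\zeta+2\eta).$$

This bound and (5) hold for all $l\ge t+n$, so

$$D_{t+n}\le\gamma D_t+2H(\zeta+2\eta)=\Big(\gamma+\frac{8H\ln N}{n}\Big)D_t+8H\eta.$$

With the stated $n$, we obtain $D_{t+n}-16H^2\eta\le(1-\frac1{2H})(D_t-16H^2\eta)$. We iterate from $D_0-16H^2\eta\le H$ and use the monotonicity of $D_t$.

*Item 2.* When $\mathcal T$ is affine, the convexity step is an equality. The same argument then also gives $V_l\ge\bar V-H(\zeta+2\eta)$. Hence $D_{t+n}\le2H(\zeta+2\eta)\le D_t/2+8H\eta$, and we iterate as before.

*Item 3.* By (2), all $V_l$ with $l>t$ lie within $\gamma D_t+2\eta$ of $\mathcal TV_t$. Hence $D_{t+1}\le2\gamma D_t+4\eta$. We iterate from $D_0-4\eta/(1-2\gamma)\le H$. □

The proof uses $N$ only as a bound on the size of the initial regions. It therefore applies unchanged to runs of the $Q$-value operator, with regions $C\times\{a\}$. If the averages are taken under a fixed positive probability $\omega$ on $\mathcal S$, then $\ln N$ becomes $\ln(1/\min_s\omega(s))$.

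**Stopping Rule** Theorem 1 applies to PDVI as published, with $\eta=\epsilon$. To make the test (1) succeed quickly as well, it suffices to work at a finer precision than the test requires.

**Corollary 1.** *Let $0<\epsilon\le1$. Run PDVI with slice width and inner tolerance $\eta=\epsilon/(64H^2)$, and keep the test (1). Then it stops within*

$$1+\lceil16H^2\ln N\rceil\,\lceil2H\ln(8H/\epsilon)\rceil$$

*passes, with $\|V-V^*\|\le2H\epsilon$.*

*Proof.* After that many passes, Theorem 1 bounds the error by $\epsilon/8+\epsilon/4$. By (4), the left side of (1) is then at most $\eta+3\epsilon/2\le2\epsilon$. □

The same bound fails if the two precisions are kept equal.

**Proposition 3.** *Fix $\gamma\ge3/4$ and $0<\epsilon\le1/3$. There are arbitrarily large one-action MDPs on which PDVI with the single precision $\epsilon$ makes $\Omega(N/H^2)$ passes.*

*Proof.* Take an absorbing state $x_0$ with reward $3\epsilon$. For $1\le i\le m$, let $x_i$ have reward $3\epsilon/4$ and move to $x_{i-1}$. Add $M=\lceil6H^2m\rceil$ absorbing states with reward $0$. All iterates take values in $[0,3H\epsilon]$.

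We claim that before pass $i\in\{0,\dots,m\}$, the states $x_0,\dots,x_{i-1}$ are singletons of value at least $3\epsilon$, and the other states form one region of value $v\le\epsilon/2$. This holds for $i=0$.

On the large region, $\mathcal TV$ is at least $3\epsilon$ at $x_i$. It equals $\gamma v$ on the added states and $\gamma v+3\epsilon/4$ elsewhere. So (1) fails, and slicing detaches only $x_i$. The residual at $x_i$ exceeds $\epsilon$, so $\Pi\mathcal T$ is applied at least once. Each application gives $x_0,\dots,x_i$ values at least $3\epsilon$. It gives the large region a value at most $\gamma\epsilon/2+3H\epsilon m/M\le\epsilon/2$. This proves the claim, and there are at least $m+1$ passes. □

## Prescribing the Trajectory of a Run

To slow the exact run down, we want a state whose computed value stays constant for $t$ steps and only then moves. We obtain it by placing decoy states in its region. A decoy has the same backups as that state up to a chosen step. At that step, it pulls the average of the region to a value of our choice, and it is then split off.

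**Programs** A *signal* is a real sequence $f=(f(1),f(2),\dots)$. The unit step $u_j$ is the signal with $u_j(i)=1$ for $i\ge j$ and $u_j(i)=0$ otherwise. In particular, $u_1$ is the constant $1$.

**Definition 2** (Program). *Fix $\theta\in(0,\gamma)$ and an integer $Q\ge2$. A program is a finite list of signals, built one instruction at a time. A signal is available if it has the form*

$$c+\theta\sum_gp_g\,g,\qquad |c|\le1,\quad p_g\ge0,\quad\sum_gp_g\le1, \tag{6}$$

*where $c$ is a constant and $g$ ranges over the signals already listed. There are two instructions.*

- ***Maximum.*** *Append the pointwise maximum of finitely many available signals.*
- ***Overwrite.*** *Append a signal $f$ that differs from an available signal $y$ exactly on a finite set $J$. This requires an integer $q\ge2$ with $q^{|J|}\le Q$ and, for each $j\in J$, an available decoy $z_j$ such that*

$$z_j(i)=y(i)\ \text{ for } i<j,\qquad f(j)=\frac1q\,y(j)+\frac{q-1}{q}\,z_j(j). \tag{7}$$

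Appending $f$ makes $\theta f$ available. The available signals form a convex set that contains $0$ and $\pm u_1$, and this set only grows. A nonnegative combination of available signals is thus available whenever the sum of its coefficients is at most $1$. We call this sum the *cost* of the combination.

**Proposition 4** (Realization). *Let $B=\max\{2,\,2(1-\gamma)/(\gamma-\theta)\}$ and $0<a\le1$. Suppose that a program of $F$ instructions makes $au_{t+1}$ or $-au_{t+1}$ available. Then some MDP with at most $FQ+3$ states has an exact run with*

$$\|V_j-V^*\|\ge\frac a{2B}\qquad\text{for all }0\le j\le t.$$

*Its number of actions is the largest number of arguments of a maximum, or one if no maximum is used.*

The proof gives each listed signal a state whose successive values are the terms of that signal.

*Proof.* Append the available signal $\pm au_{t+1}$ by an overwrite with $J=\emptyset$. We first build an MDP with rewards in $[-B,B]$.

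*States.* There are two absorbing anchors, with rewards $\pm B$ and values $\pm HB$. Each entry $f$ of the list has a family of states, which contains a main state $x_f$. All states and actions of this family have the same reward $R_f\in[0,1]$. Different families have different rewards.

*Actions.* An action in the family of $f$ *implements* the signal (6) as follows. It moves to $x_g$ with probability $\theta p_g/\gamma$. It sends the remaining mass, which is at least $1-\theta/\gamma$, to the two anchors. Their shares $\mu_+$ and $\mu_-$ are chosen so that

$$\gamma HB(\mu_+-\mu_-)=c-R_f.$$

This is possible because $(\gamma-\theta)HB\ge2\ge|c-R_f|$.

For a maximum, the family is $\{x_f\}$, with one action implementing each argument. For an overwrite with $J=\{j_1<\dots<j_m\}$, the state $x_f$ implements $y$. For each $i$, we add a group of $(q-1)q^{m-i}$ states that implement $z_{j_i}$. This family has $q^m\le Q$ states. Actions are repeated where needed to make the action sets equal. The last family is a singleton, so there are at most $FQ+3$ states.

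*The run.* We show by induction on $j\ge1$ that $\mathcal P_j$ consists of the two anchors as singletons, the groups whose time is less than $j$, and the remainder of each family. We call this remainder its core. Since $V_0$ is constant, the first split is by reward, which gives the case $j=1$.

Assume the claim for $j$. Let $U$ equal $\pm HB$ on the anchors, $f(j)$ on the core of $f$, and $z(j)$ on a detached group that implements $z$. All transitions lead to main states or anchors. So the backup of $U$ under an action is the $j$-th term of the signal that this action implements.

It follows that $\mathcal TU=U$ on every region, except on the cores of overwrites with $j\in J$. If $j=j_i$, such a core has $q^{m-i+1}$ states. The group of time $j$ forms a fraction $(q-1)/q$ of it and has backup $z_j(j)$. The other states have backup $y(j)$. By (7), the average is $f(j)$.

Hence $U=\Pi_j\mathcal TU$, and $V_j=U$ by uniqueness of the fixed point. Since $f(j)\ne y(j)$ for $j\in J$, we also have $z_j(j)\ne y(j)$. The next split therefore detaches exactly the groups of time $j$, which completes the induction.

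*The error.* For all large $j$ we have $\mathcal TV_j=V_j$, so $V_j=V^*$. The last main state thus has optimal value $\pm a$, while its computed value is $0$ at steps $1,\dots,t$. At step $0$, the anchors force an error of at least $HB\ge a$. Finally, we map the rewards affinely from $[-B,B]$ to $[0,1]$. This preserves the partitions and divides all errors by $2B$. □

**Long Overwrites** One instruction alters only logarithmically many terms of a signal. Instructions can be chained, provided that the latest times are treated first.

**Proposition 5.** *Let $q^L\le Q$. Suppose that $f$ differs from an available signal $y$ at no more than $kL$ times, and that each of these times has an available decoy satisfying (7) for this $q$. Then $k$ overwrites make $\theta^kf$ available.*

*Proof.* Cut these times into $k$ consecutive blocks of size at most $L$, possibly empty. Let $f_i$ equal $f$ on the last $i$ blocks and $y$ elsewhere, so that $f_0=y$ and $f_k=f$. Suppose that $\theta^if_i$ is available. The signal $f_i$ agrees with $y$ up to the end of the latest untreated block. The signals $\theta^iz_j$ are therefore valid decoys on that block. One overwrite appends $\theta^if_{i+1}$ and makes $\theta^{i+1}f_{i+1}$ available. □

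## Slow Instances

**Policy Evaluation** We add an old step to a recent step of the same height, and then overwrite the sum by zero up to the present. This doubles the height. The old step costs little, because it is available with a much larger amplitude.

**Proposition 6.** *Let $k,L\ge1$ and $q\ge2$ be integers with $q^L\le Q$. Let $n=kL$, and let $\rho\in(0,1)$ satisfy*

$$\rho^n+\frac{q+1}{q-1}\,\rho\le2\theta^k. \tag{8}$$

*Then $2kt$ overwrites make $\pm\rho^{n+j}u_j$ available for all $1\le j\le t+1$.*

*Proof.* Write $a_j=\rho^{n+j}$ for every integer $j$. Let $\kappa=q/(q-1)$, so that $2\kappa-1=(q+1)/(q-1)$. The signals $\pm a_1u_1$ are available from the start. Assume that $\pm a_ju_j$ are available for $1\le j\le t$.

Let $p=\max\{1,t+1-n\}$. Then $\pm a_{t+1-n}u_p$ are available. This follows from the hypothesis if $p>1$, and from $a_{t+1-n}\le1$ if $p=1$. Set

$$\alpha=\frac{a_{t+1}}{2\theta^k},\qquad y=\alpha(u_p+u_t),\qquad f=2\alpha u_{t+1}.$$

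The signals $y$ and $f$ differ only at the times $p,\dots,t$, of which there are at most $n$. The following decoys satisfy (7):

$$z_j=\alpha(u_p-\kappa u_j)\quad(p\le j<t),\qquad z_t=\alpha\big(u_p-(2\kappa-1)u_t\big).$$

The signal $y$ and each decoy cost at most

$$\alpha\Big(\frac1{a_{t+1-n}}+\frac{2\kappa-1}{a_t}\Big)=\frac{\rho^n+(2\kappa-1)\rho}{2\theta^k}\le1.$$

Proposition 5 makes $\theta^kf=a_{t+1}u_{t+1}$ available. Changing all signs gives its opposite with $k$ more overwrites. □

This already locates the threshold.

**Corollary 2.** *For every $\gamma\in(0,1)$ and $0<\rho<\min\{2\gamma,1\}$, there is $c>0$ such that, for every $t$, the exact run on some one-action MDP has $\|V_t-V^*\|\ge c\rho^t$.*

*Proof.* Take $k=1$ and $\rho/2<\theta<\gamma$. Then (8) holds for large $q$ and $L$. Apply Propositions 6 and 4 with $Q=q^L$. □

Thus the rate $2\gamma$ of Theorem 1 cannot be lowered. For $\gamma\ge1/2$, no geometric error bound holds uniformly over all finite MDPs.

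**Control** A maximum can combine many copies of a signal, each raised at a single time. In this way, a whole descending ramp can be shifted to the right at a loss of only $\theta^2$. We will see that decoys exist for a shift of order $H^2L$, and we can afford order $H$ shifts. A ramp of length of order $H^3L$ can therefore be compressed into one late step.

**Proposition 7.** *Let $\theta=2\gamma-1$, $k=\lfloor H/8\rfloor$, $Q=9^L$ with $L\ge1$, and $m=kL$. Let $r$ be an integer with $64\le r\le k$, and set $W=m\lfloor r^2/64\rfloor$. For $1\le t<Q$, at most $4kt^3$ instructions make $-au_{t+1}$ available, where*

$$a=4H^{-8}e^{-4t/W}.$$

*If $r(1+\lceil\log_2W\rceil)\le2k$, maxima of two arguments suffice.*

*Proof.* Since $\theta=1-2/H$, we have $\theta^k\ge3/4$ and $\theta^{2k}\ge1/2$. Define

$$w_j=\min\{\max\{j,m\},W\},\qquad b_1=16,\qquad b_{j+1}=b_j\Big(1+\frac4{w_j}\Big),\qquad a_j=\frac1{b_j}.$$

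We have $\sum_{j\le t}1/w_j\le1+\ln(W/m)+t/W$ and $W/m\le H^2/4096$. Hence

$$b_{t+1}\le16(eW/m)^4e^{4t/W}\le H^8e^{4t/W}/4.$$

It is therefore enough to make the signals $-a_ju_j$ available in turn.

For $j\le m$, use Proposition 6 with $q=9$ and $\rho^m=1/4$. Condition (8) holds because $1/4+5/4\le2\theta^k$. The amplitudes obtained are at least $1/16\ge a_j$, and each value of $j$ takes $2k$ instructions.

Now let $m\le t<Q$, and assume that $-a_ju_j$ is available for all $j\le t$. Thus $-u_j$ costs $b_j$. Put $w=w_t$, so that $r\le m\le w\le t$, and set

$$\beta=\frac{2a_{t+1}}w,\qquad \Delta=\lceil w/r\rceil\le\frac{2w}r.$$

For $j\le t$ we have $b_{j+1}-b_j\ge4b_j/w$. Summing gives

$$\beta\sum_{j\le t}b_j\le\frac{\beta w\,b_{t+1}}4=\frac12. \tag{9}$$

*Pulses.* Call $-(u_i-u_j)$ a pulse if $1\le i<j\le t$ and $j-i\le m$. Apply Proposition 5 to $y=0$, with $q=9$ and decoys $-a_tu_l$ for $i\le l<j$. It makes $\frac89\theta^ka_t$ times this pulse available. After at most $kt^2$ instructions, every pulse therefore costs at most $2b_t$.

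*Ramps.* For integers $p\ge t-w$, define

$$G_p(i)=\begin{cases}-\max\{i-p,0\}&\text{if }i\le t,\\-w&\text{if }i>t.\end{cases}$$

The first ramp is $G_{t-w}=-\sum_{i=t-w+1}^tu_i$, so $\beta G_{t-w}$ is available by (9). For $p\ge t$, we have $G_p=-wu_{t+1}$.

*Decoys.* Let $t-w\le p<j\le t$, and let $h=\min\{\Delta,j-p\}$. Then $G_{p+\Delta}(j)=G_p(j)+h$. Consider

$$Z=-\sum_{i=p+1}^{j-h}u_i\;-\sum_{i=j-h+1}^{j-1}(u_i-u_j)\;+\;\frac h{Q-1}\,u_j.$$

It agrees with $G_p$ before time $j$, and $Z(j)=G_p(j)+hQ/(Q-1)$. So $Z$ satisfies (7) with $q=Q$ for the overwrite that raises $G_p(j)$ to $G_{p+\Delta}(j)$.

We check that $\beta Z$ is available. After multiplication by $\beta$, the first sum costs at most $1/2$ by (9). The second sum splits into at most $\Delta(\Delta/m+1)$ pulses. For the last term, write

$$u_j=u_1-\sum_{i<j}(u_i-u_{i+1}).$$

Thus $u_j$ costs at most $2b_tj\le2b_t(Q-1)$, and the last term of $Z$ costs at most $2b_t\Delta$. Since $2b_t\beta\le4/w$, the total cost of $\beta Z$ is at most

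$$\frac12+\frac4w\,\Delta\Big(\frac\Delta m+2\Big)\le\frac12+\frac{16W}{r^2m}+\frac{16}r\le1.$$

*Shifts.* Suppose that $\alpha G_p$ is available, with $0<\alpha\le\beta$ and $p<t$. For each $j$ with $p<j\le t$, make one overwrite of $\alpha G_p$ at the single time $j$, using the decoy $\alpha Z$. The pointwise maximum of the appended signals is $\alpha G_{p+\Delta}$. One maximum instruction therefore makes $\theta^2\alpha G_{p+\Delta}$ available.

Starting from $\beta G_{t-w}$, at most $r$ shifts bring us to $p\ge t$. The resulting multiple of $-u_{t+1}$ has amplitude at least $\theta^{2k}\beta w\ge a_{t+1}$. This completes the induction.

For the last assertion, replace each maximum by a complete binary tree of depth $\lceil\log_2w\rceil$, repeating leaves where needed. A shift then loses a factor $\theta^{1+\lceil\log_2w\rceil}$. The product of these factors is still at least $\theta^{2k}$.

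In both versions, a shift takes at most $3t$ instructions. Passing from $t$ to $t+1$ thus takes at most $kt^2+3kt\le4kt^2$ instructions, and the total is at most $4kt^3$. □

**Zero-Sum Games** In a turn-based zero-sum game, some states minimize over their actions. The operator keeps all the properties we used except convexity, and the exact run still ends within $N-1$ steps. Here the linear bound is attained at constant accuracy.

**Proposition 8.** *Let $\gamma\ge0.9$. For every $t$, some turn-based zero-sum game with at most $20t+3$ states and rewards in $[0,1]$ has an exact run with $\|V_j-V^*\|\ge1/4$ for all $j\le t$.*

*Proof.* Add a minimum instruction to Definition 2, realized by a minimizing main state. The proof of Proposition 4 is unchanged. Take $\theta=4/5$ and $Q=5$, so that $B=2$.

Assume that $\pm u_j$ are available for $j\le t$, as is the case for $t=1$. Overwrite $-u_t$ at time $t$, with decoy $u_t$ and $q=5$. The appended signal $f_t$ equals $0$ before $t$, $3/5$ at $t$, and $-1$ afterwards. The signals $f_1,\dots,f_{t-1}$ were appended at earlier stages, and

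$$\max_{j\le t}\ \theta\Big(f_j-\frac35\Big)=-\frac85\,\theta\,u_{t+1}.$$

Each argument has the form (6). Since $\frac85\theta^2>1$, appending this maximum makes $-u_{t+1}$ available. The opposite signals and a minimum give $u_{t+1}$. Each stage takes four instructions, and Proposition 4 concludes. □

## Complexity Analysis

We can now match the bounds. For an MDP, consider the first step at which the exact run has $\|V_t-V^*\|\le\delta$. Let $\tau_A(N,\gamma,\delta)$ be the largest value of this step over all MDPs with at most $N$ states and at most $A$ actions. Since $\tau_A<N$, a logarithmic lower bound can only hold when $N$ is large enough.

**Theorem 2** (Step Complexity). *For every $\gamma_0\in(1/2,1)$, there is a constant $C$ with the following property. Let $\gamma\in[\gamma_0,1)$, $0<\delta\le H^{-C}$ and $N\ge(H\ln(1/\delta))^C$. Write $\Lambda=\ln N\,\ln(1/\delta)$. Then*

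$$\tau_1=\Theta(H\Lambda),\qquad\tau_\infty=\Theta(H^3\Lambda),\qquad\tau_2=\Omega\Big(\frac{H^3\Lambda}{\ln^2(H\ln N)}\Big).$$

*The implied constants depend only on $\gamma_0$.*

*Proof.* The upper bounds follow from Theorem 1 with $\eta=0$, because $\ln(H/\delta)\le2\ln(1/\delta)$.

Each lower bound below uses a constant $q$, with $L=\lfloor\log_q\sqrt N\rfloor$ and $Q=q^L$. Its program has at most $4kt^3$ instructions, where $k\le H$ and $t=O(H^3\Lambda)$. The hypotheses give $kt^3=O(N^{10/C}\ln^3N)$ and $N\ge2^C$. For $C$ large enough, we therefore have $L=\Theta(\ln N)$, $t<Q$ and $4kt^3Q+3\le N$. The MDPs given by Proposition 4 then have at most $N$ states.

*One action.* Let $\sigma=(2\gamma_0-1)/4<1/4$, and take

$$\theta=\gamma-\sigma(1-\gamma),\qquad k=\max\{1,\lfloor H/5\rfloor\},\qquad q=1+\lceil2/\sigma\rceil,\qquad \rho=\sigma^{1/n},$$

where $n=kL=\Theta(H\ln N)$. If $k=1$, then $2\theta^k\ge2\gamma_0-\sigma\ge1+2\sigma$. Otherwise $\theta^k\ge1-k(1+\sigma)/H\ge3/4$, and again $2\theta^k\ge1+2\sigma$. The left side of (8) is at most $\sigma+(1+\sigma)$, so (8) holds.

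Here $B=2/\sigma$. Propositions 6 and 4 give an MDP whose error up to step $t$ is at least

$$\frac\sigma4\,\rho^{n+t+1}>\sigma^{3+(t+1)/n}.$$

Take $t=\lfloor n\ln(1/\delta)/(2\ln(1/\sigma))\rfloor$. For $C$ large we have $\delta\le\sigma^8$, and the right side is then at least $\delta$. Hence $\tau_1>t=\Omega(H\Lambda)$.

*Arbitrarily many actions.* Take $q=9$ and $k=\lfloor H/8\rfloor$. For any $r$ allowed in Proposition 7, we have $B=2$, and Proposition 4 gives an error of at least $H^{-8}e^{-4t/W}$ up to step $t$. If $C\ge16$, this exceeds $\delta$ for $t=\lfloor W\ln(1/\delta)/9\rfloor$. The number of steps is thus

$$\Omega\big(W\ln(1/\delta)\big)=\Omega(Hr^2\Lambda). \tag{10}$$

If $k\ge64$, we take $r=k$. Otherwise $H$ is bounded, and $\tau_\infty\ge\tau_1$ suffices.

*Two actions.* Let $d=1+\lceil\log_2(H^3L)\rceil=O(\ln(H\ln N))$ and $r=\lfloor2k/d\rfloor\le k$. If $r\ge64$, then $W\le H^3L$, so binary maxima suffice and (10) gives the claim. Otherwise $H=O(d)$, and $\tau_2\ge\tau_1$ suffices. □

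## Conclusion

Progressive disaggregation converges geometrically in sup-norm, at a rate that depends only logarithmically on the number of states. Its worst-case dependence on the horizon is linear for policy evaluation and cubic for control. Slicing more finely than the stopping test requires turns this rate into a logarithmic bound on the number of passes.

The loss relative to Value Iteration is due to averaging. Suppose that $\Pi_t$ takes the minimum on each region instead, in the spirit of the interval bounds of Dean, Givan, and Leach (1997). The exact process then satisfies $V_t\le\mathcal TV_t=\Pi_{t+1}\mathcal TV_t$. Monotonicity gives $\mathcal TV_t\le V_{t+1}\le V^*$, so the rate is $\gamma$.

Our results count disaggregation steps, and they do not bound the number of regions or the cost of a step. The slow instances use exact ties and exact inner solves, so they need not reflect typical behavior. Two questions remain open: the squared logarithmic gap for two actions, and whether the term $H^2\eta$ in Theorem 1 is necessary for control.

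## References

Abate, A.; Češka, M.; and Kwiatkowska, M. 2016. Approximate policy iteration for Markov decision processes via quantitative adaptive aggregations. In *ATVA*.

Bertsekas, D. P.; and Castañon, D. A. 1989. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Transactions on Automatic Control*, 34(6): 589–598.

Chen, G.; Gaebler, J. D.; Peng, M.; Sun, C.; and Ye, Y. 2021. An adaptive state aggregation algorithm for Markov decision processes. arXiv:2107.11053.

Dean, T.; Givan, R.; and Leach, S. 1997. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. In *UAI*.

Forghieri, O.; Castel, H.; Hyon, E.; and Le Pennec, E. 2024. Progressive state space disaggregation for infinite horizon dynamic programming. In *ICAPS*, volume 34.

Groote, J. F.; Martens, J.; and de Vink, E. P. 2022. Lowerbounds for bisimulation by partition refinement. arXiv:2203.07158.

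Guan, Y.; Maity, D.; and Tsiotras, P. 2026. Performance-driven environment abstraction with multi-timescale learning. arXiv:2606.17377.

Hopcroft, J. 1971. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 189–196. Academic Press.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4): 285–318.

Parr, R.; Painter-Wakefield, C.; Li, L.; and Littman, M. 2007. Analyzing feature generation for value-function approximation. In *ICML*.

Tagorti, M.; Scherrer, B.; Buffet, O.; and Hoffmann, J. 2013. Abstraction pathologies in Markov decision processes. In *JFPDA*.

Tsitsiklis, J. N.; and Van Roy, B. 1996. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22: 59–94.
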